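# One more node: what exact graphlet counts reveal about larger graphlets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the counts of all $k$-node graphlets in a large graph are known exactly. We ask how well they predict the distribution of graphlets with one more node, and show that they can fail almost completely. For every sufficiently large $k$, we construct $2^{\Omega(k/\log k)}$ arbitrarily large connected graphs with identical $k$-spectra, such that a *single* random graphlet on $k+1$ nodes identifies its graph with probability $1-2^{-\Omega(k/\log k)}$. Both exponents are optimal up to the factor $\log k$. In particular, for $k\ge3$, any two sufficiently large graphs with equal $k$-spectra share an $\Omega(8^{-k})$ fraction of their $(k+1)$-graphlet distributions. Bounded degree graphs behave in the opposite way. For fixed $k$ and a fixed degree bound, the $k$-spectrum of an $n$-node graph determines the distribution of graphlets on $o(n^{k/(k+1)})$ nodes up to vanishing error.

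## 1 Introduction

Frequencies of small induced subgraphs, or *graphlets*, are a standard means of comparing graphs. The graphlet kernel of Shervashidze et al. (2009) represents a graph by its distribution of graphlets on $k$ nodes. Its authors liken this distribution to a sufficient statistic of a large graph, and relate it to the reconstruction conjecture, which concerns the step from $k$ to $k+1$ nodes.

A user of the kernel has to choose $k$. Smaller graphlets come for free, since the counts at size $k$ determine all counts below it. Larger ones are expensive. This raises a question: *if the size-$k$ counts of a large graph are known exactly, how much is left to learn from graphlets of size $k+1$?*

Three lines of earlier work bear on this: *reconstruction*, *graph limits*, and *bounded indistinguishability*. The first supplies non-isomorphic graphs with equal counts (Nýdl, 1992). The twisted graphs of Cai et al. (1992), built over a complete base graph as in Roberson (2022), agree at size $k$ and differ at size $k+1$. However, a sample can see the difference only if it meets each of $k+1$ equal parts, which has probability $e^{-\Omega(k)}$.

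In graph limit theory, Erdős et al. (1979) showed that densities of connected graphs can be varied independently within some open set, so exact prediction is impossible. Borgs et al. (2008) showed that agreement at size $k$ forces a cut distance of $O(1/\sqrt{\log k})$. Neither result says whether the two distributions at size $k+1$ must be close.

For bit strings the question has been answered. If two permutation-invariant distributions on $\{0,1\}^n$ agree on every $k$ coordinates, then their total variation distance on $K\le n/64$ coordinates is $O(K^{3/2})e^{-\Omega(k^2/K)}$ (Bogdanov et al., 2019). One more coordinate thus reveals exponentially little. Sampled graphlets are also permutation-invariant, so one might expect the same of them. We know of no earlier examples in which the distance at size $k+1$ even stays bounded away from zero as $k$ grows.

**Paper contributions** We show that for large $k$ one more node can raise the total variation distance from exactly $0$ to $1-2^{-\Omega(k/\log k)}$, simultaneously for all pairs among $2^{\Omega(k/\log k)}$ graphs (Section 3). The proof embeds a threshold secret sharing scheme in a fixed graph, although sampled nodes share no randomness and each pair of them displays only one bit.

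We then prove that both exponents are optimal up to the factor $\log k$ (Section 4). Finally, we show that graphs of bounded degree allow prediction far beyond size $k+1$ (Section 5).

## 2 Extrapolating graphlet distributions

### 2.1 Notation

Graphs are simple and undirected, and the *size* of a graph is its number of nodes. We write $[j]=\{1,\dots,j\}$, and $\log$ is to base 2.

The *$k$-spectrum* $f^k_G$ of a graph $G$ of size $n\ge k$ lists, for each isomorphism class of size-$k$ graphs, the number of node sets that induce it. The *graphlet distribution* is $D^k_G=f^k_G/\binom nk$, and the graphlet kernel is the inner product of two such distributions. By double counting, $f^k_G$ determines $f^j_G$ for all $j\le k$ (Kelly, 1957).

**Definition 1 (Overlap)** *For nonnegative vectors $P$ and $Q$, let $\operatorname{ov}(P,Q)=\sum_H\min\{P(H),Q(H)\}$.*

For probability distributions, $\operatorname{ov}(P,Q)=1-\frac12\|P-Q\|_1$.

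For a tuple $x=(x_1,\dots,x_j)$ of nodes, $G[x]$ is the graph on $[j]$ in which $i$ and $i'$ are adjacent iff $x_i$ and $x_{i'}$ are. For a uniformly random tuple, the law of $G[x]$ is constant on isomorphism classes. Distances and overlaps are therefore the same for ordered and unordered samples.

### 2.2 Relation to reconstruction

If $G$ has size $k+1$, then $D_G^{k+1}$ is a point mass. The reconstruction conjecture can thus be put in two equivalent ways: for graphs of size $k+1\ge3$, equal $k$-spectra force the overlap at size $k+1$ to be *one*, or they force it to be *positive*.

For large graphs the two statements separate. Theorem 2 shows that the first fails even approximately, while Theorem 7 shows that the second holds for all $k\ge3$. Neither theorem decides the conjecture itself.

## 3 Graphs that one more node tells apart

**Theorem 2** *There is a constant $c>0$ such that the following holds for every sufficiently large $k$, with $\delta=2^{-ck/\log k}$. There is an integer $n\le 2^{k/100}$ such that, for every positive multiple $N$ of $n$, there are connected graphs $G_s$, $s\in S$, of size $N$, with $|S|\ge1/\delta$ and these properties:*

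1. *All $G_s$ have the same $k$-spectrum.*
2. *There are pairwise disjoint sets $\mathcal H_s$ of connected size-$(k+1)$ graphlets with $D^{k+1}_{G_s}(\mathcal H_s)\ge1-\delta$ for every $s$.*

The starting point is the scheme of Shamir (1979). If $P$ is a random polynomial of degree less than $k$, then $k$ values of $sz^k+P(z)$ say nothing about $s$, while $k+1$ values determine it.

Nodes sampled from a fixed graph have no common random $P$. We replace it by a symmetry. Nodes carry masks, and the edges reveal the masks only up to a shift by a matrix, which adds a polynomial of degree less than $k$ to the shares. Writing polynomials as bilinear forms, as in Paterson and Stockmeyer (1973), keeps the masks short enough to be read from one-bit edges. Pairwise agreement through a bilinear form also underlies the key distribution scheme of Blom (1985). To reduce the error, we run many repetitions in parallel.

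### 3.1 The construction

Put $K=k+1$ and
$$b=\lceil4\log k\rceil,\quad q=2^b,\quad m=\Big\lfloor\frac{k}{1000b}\Big\rfloor,\quad r=\Big\lceil\frac km\Big\rceil,\quad R=4\Big\lfloor\frac{k}{4000rb}\Big\rfloor .$$
Then $r=\Theta(\log k)$ and $R=\Theta(k/\log^2k)$, and both $mb$ and $Rrb$ are at most $k/1000$.

Let $\mathbb F=\mathbb F_q$, and fix $\omega$ with $\mathbb F=\mathbb F_2[\omega]$. On each space $\mathbb F^j$ we use the nondegenerate $\mathbb F_2$-bilinear form $\langle y,u\rangle=\operatorname{Tr}(y^\top u)$, where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace.

For $i\in[r]$ let $e_i=\min\{(i-1)m,\,k-m\}$, and define
$$\phi(z)=(z^{e_1},\dots,z^{e_r})^\top,\qquad\psi(z)=(1,z,\dots,z^{m-1})^\top .$$
The sums $e_i+j$ with $0\le j<m$ cover exactly $0,\dots,k-1$. Hence, as $A$ ranges over $\mathbb F^{r\times m}$, the polynomial
$$P_A(z)=\phi(z)^\top A\,\psi(z)$$
ranges over exactly the polynomials of degree less than $k$.

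**Nodes** A *type* is a tuple
$$\pi=\big(\tau,\ \rho,\ y,\ (\alpha_\sigma,\lambda_\sigma)_{\sigma\in[R]}\big)\in\Pi:=\mathbb Z_{32}\times[R]\times\mathbb F^r\times(\mathbb F^2)^R .$$
We call $\tau$ the *tag* and each $\sigma\in[R]$ a *repetition*, and we write $w_\sigma=\lambda_\sigma\psi(\alpha_\sigma)\in\mathbb F^m$. Note that $\log|\Pi|=o(k)$.

Set $n=|\Pi|\,q^{R(r-1)+m}$, which is at most $2^{k/100}$ for large $k$. A node of the ambient graph $\Gamma$ consists of a type, *masks* $u_1,\dots,u_R\in\mathbb F^r$ and $v\in\mathbb F^m$, and an index in $[N/n]$. The index has no effect on adjacency.

**Edges** Fix a function $h$ from two-element subsets of $\Pi$ to $\{0,1\}$, to be chosen in Lemma 6. Consider two nodes, and mark the data of the second with primes.

- If $\tau'-\tau\in\{1,2\}$, the nodes are adjacent iff
$$\langle y',\kappa u_{\rho'}\rangle+\langle v',\kappa w_{\rho'}\rangle=1,\tag{1}$$
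where $\kappa=\kappa(\tau,\tau')$ is $\omega$ for $(\tau,\tau')=(0,2)$ and is $1$ otherwise.
- If $\tau'-\tau\notin\{\pm1,\pm2\}$, we call the pair *plain*. The nodes are then adjacent iff $\pi\neq\pi'$ and $h(\{\pi,\pi'\})=1$.

**The graphs** For $s\in\mathbb F^R$, let $G_s$ be the subgraph of $\Gamma$ induced by the set $V_s$ of nodes that satisfy
$$\phi(\alpha_\sigma)^\top u_\sigma=s_\sigma\lambda_\sigma\alpha_\sigma^k\qquad\text{for all }\sigma\in[R].\tag{2}$$
The first coordinate of $\phi$ is $1$. So $V_s$ contains equally many nodes of each type, and $|V_s|=N$.

Let $S\subseteq\mathbb F^R$ consist of the evaluations of all polynomials of degree less than $R/2$ at $R$ fixed distinct points. Then $|S|=q^{R/2}=2^{\Omega(k/\log k)}$, and distinct members of $S$ agree in fewer than $R/2$ coordinates.

### 3.2 Size $k$ reveals nothing

**Lemma 3** *For every choice of $h$, all $G_s$ have the same $k$-spectrum.*

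**Proof** Given matrices $A_1,\dots,A_R\in\mathbb F^{r\times m}$, change the masks of every node by
$$u_\sigma\mapsto u_\sigma+A_\sigma w_\sigma,\qquad v\mapsto v+A_\rho^\top y .$$
Each term on the left of (1) changes by $\operatorname{Tr}(\kappa\,y'^\top A_{\rho'}w_{\rho'})$, and the two changes cancel. The map is therefore an automorphism of $\Gamma$ that preserves types. It adds $\lambda_\sigma P_{A_\sigma}(\alpha_\sigma)$ to the left side of (2).

Fix $s,s'$ and a set $T$ of at most $k$ types. By interpolation, choose each $A_\sigma$ so that $P_{A_\sigma}(z)=(s_\sigma+s'_\sigma)z^k$ at the at most $k$ values of $\alpha_\sigma$ that occur in $T$. The automorphism then maps the nodes of $V_s$ with types in $T$ onto those of $V_{s'}$ with types in $T$.

It thus matches the $k$-subsets of $V_s$ whose set of types is exactly $T$ with those of $V_{s'}$, preserving the induced graphs. Summing over $T$ proves the lemma. ∎

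### 3.3 Size $k+1$ reveals the graph

Let $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ be a tuple of types. For a fixed repetition $\sigma$, write $\alpha_i,\lambda_i,w_i$ for the $\sigma$-components of $\pi_i$, and put
$$I_\tau=\{i:\tau_i=\tau\},\qquad J_\tau=\{j\in I_\tau:\rho_j=\sigma\}.$$
We call $\sigma$ *good* for $\boldsymbol\pi$ if:

- (a) the $\alpha_i$ are distinct and the $\lambda_i$ are nonzero;
- (b) for every $\tau$, the vectors $w_i$, $i\in I_\tau$, span $\mathbb F^m$ over $\mathbb F_2$;
- (c) for every $\tau$, the vectors $y_j$, $j\in J_\tau$, span $\mathbb F^r$ over $\mathbb F_2$.

**Lemma 4** *Let $x\in V_s^K$ and $x'\in V_{s'}^K$ have the same tuple of types $\boldsymbol\pi$, and suppose that $\Gamma[x]=\Gamma[x']$. If $\sigma$ is good for $\boldsymbol\pi$, then $s_\sigma=s'_\sigma$.*

**Proof** Let $\bar u_i$ be the sum of the masks $u_\sigma$ of $x_i$ and $x'_i$, and let $\bar v_i$ be the sum of their masks $v$. For $\tau'-\tau\in\{1,2\}$ and $\kappa=\kappa(\tau,\tau')$, rule (1) gives
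$$\langle y_j,\kappa\bar u_i\rangle=\langle\bar v_j,\kappa w_i\rangle\qquad(i\in I_\tau,\ j\in J_{\tau'}).\tag{3}$$

First take $\tau'=\tau+1$, so that $\kappa=1$. If some of the $w_i$, $i\in I_\tau$, sum to zero, then the corresponding sum of the $\bar u_i$ is orthogonal to all $y_j$ with $j\in J_{\tau+1}$. By (c) that sum is zero. Together with (b), this gives an $\mathbb F_2$-linear map $A_\tau:\mathbb F^m\to\mathbb F^r$ with $\bar u_i=A_\tau(w_i)$ for all $i\in I_\tau$.

By (b) and linearity, (3) extends to
$$\langle y_j,\kappa A_\tau(w)\rangle=\langle\bar v_j,\kappa w\rangle\qquad(w\in\mathbb F^m,\ j\in J_{\tau'}).\tag{4}$$
Now let $\kappa=\kappa(\tau,\tau+2)$ and $j\in J_{\tau+2}$. Apply (4) to the tags $(\tau,\tau+2)$ at $w$, and to the tags $(\tau+1,\tau+2)$ at $\kappa w$. The right sides coincide, so (c) yields
$$A_{\tau+1}(\kappa w)=\kappa A_\tau(w).$$
The cases $\tau=1,\dots,31$ show that all $A_\tau$ equal one map $A$. The case $\tau=0$ shows that $A$ commutes with multiplication by $\omega$. Hence $A$ is $\mathbb F$-linear, that is, a matrix in $\mathbb F^{r\times m}$.

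Adding the equations (2) for $x_i$ and $x_i'$ now gives
$$\lambda_iP_A(\alpha_i)=(s_\sigma+s'_\sigma)\lambda_i\alpha_i^k\qquad(i\in[K]).$$
By (a), the polynomial $(s_\sigma+s'_\sigma)z^k+P_A(z)$ has $k+1$ roots. It therefore vanishes, and so does its coefficient of $z^k$. ∎

**Lemma 5** *For uniformly random $\boldsymbol\pi\in\Pi^K$, more than $R/2$ repetitions are good with probability $1-2^{-\Omega(k/\log k)}$.*

**Proof** A given repetition violates (a) with probability at most $(\binom K2+K)/q\le q^{-1/2}$, and these events are independent. So at least $R/4$ repetitions violate (a) with probability at most
$$2^Rq^{-R/8}=2^{-\Omega(k/\log k)}.$$

For (b), fix $\sigma$, $\tau$ and a nonzero $\zeta\in\mathbb F^m$. The polynomial $\zeta^\top\psi(z)$ has fewer than $m\le q/2$ roots. Hence each $i$ independently satisfies $\tau_i=\tau$ and $\langle\zeta,w_i\rangle=1$ with probability at least $\frac1{32}\cdot\frac14$. Some repetition therefore violates (b) with probability at most
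$$32R\,q^me^{-k/128}=2^{-\Omega(k)}.$$

Suppose that at least $R/4$ repetitions violate (c). Then there is a set $\Sigma$ of $R/4$ repetitions, with a tag $\tau(\sigma)$ and a nonzero $\zeta(\sigma)\in\mathbb F^r$ for each $\sigma\in\Sigma$, such that no $j$ satisfies
$$\rho_j\in\Sigma,\qquad\tau_j=\tau(\rho_j),\qquad\langle\zeta(\rho_j),y_j\rangle=1.$$
For fixed choices, each $j$ satisfies these conditions independently with probability $\frac14\cdot\frac1{32}\cdot\frac12$. The union bound gives probability at most
$$2^R(32q^r)^{R/4}e^{-k/256}=2^{-\Omega(k)}.$$

Outside these three events, fewer than $R/2$ repetitions fail to be good. ∎

It remains to recover the types from an unlabeled sample. Call $\boldsymbol\pi$ *regular* if its entries are distinct and no tag occurs more than $K/16$ times. Call a regular $\boldsymbol\pi$ *readable* if:

- (d) for every regular $\boldsymbol\pi'\ne\boldsymbol\pi$, some pair $\{i,j\}$ is plain for both tuples and has $h(\{\pi_i,\pi_j\})\ne h(\{\pi'_i,\pi'_j\})$;
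- (e) the plain pairs with $h(\{\pi_i,\pi_j\})=1$ form a connected graph on $[K]$.

**Lemma 6** *There is a choice of $h$ for which every $G_s$ is connected and all but a $2^{-\Omega(k)}$ fraction of the regular tuples are readable.*

**Proof** Choose $h$ uniformly at random and fix a regular $\boldsymbol\pi$. In a regular tuple, each position lies in at most $K/4$ pairs that are not plain.

Let $\boldsymbol\pi'$ be regular and differ from $\boldsymbol\pi$ in $t\ge1$ positions. At least $t(K/2-1)/2$ pairs meet these positions and are plain for both tuples. If $\boldsymbol\pi'$ violates (d), then each such pair gives an equation
$$h(\{\pi_i,\pi_j\})=h(\{\pi'_i,\pi'_j\}).$$
The equation is trivial only when $\boldsymbol\pi'$ swaps $\pi_i$ and $\pi_j$, which happens for at most $t/2$ pairs. At least $t(K-4)/4$ nontrivial equations remain.

Since both tuples have distinct entries, each variable occurs at most once on the left and at most once on the right. The equations thus form paths and cycles of length at least two, and their rank is at least half their number. So (d) fails with probability at most
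$$\sum_{t\ge1}(K|\Pi|)^t\,2^{-t(K-4)/8}=2^{-\Omega(k)}.$$

A set of $t\le K/2$ positions is left by at least $t(3K/4-t)\ge tK/4$ plain pairs. Hence (e) fails with probability at most $\sum_{t\ge1}K^t2^{-tK/4}=2^{-\Omega(k)}$.

The same estimate, applied to the list of all $|\Pi|$ types, shows that the plain pairs with $h=1$ connect $\Pi$ with probability $1-o(1)$. In that case every $G_s$ is connected, because such a pair joins all nodes of one type to all nodes of the other. Markov's inequality now gives an $h$ with both required properties. ∎

**Proof of Theorem 2** Fix $h$ as in Lemma 6. Part 1 is Lemma 3.

Call $\boldsymbol\pi$ *typical* if it is readable and has more than $R/2$ good repetitions. One good repetition already makes the entries distinct, and by the Chernoff bound some tag occurs more than $K/16$ times with probability $2^{-\Omega(k)}$. By Lemmas 5 and 6, a uniform tuple is therefore typical with probability $1-2^{-\Omega(k/\log k)}$.

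Let $\mathcal H_s$ consist of the isomorphism classes of the graphs $\Gamma[x]$, for $x\in V_s^K$ with typical types. These graphs are connected by (e). Independent uniform nodes of $V_s$ have independent uniform types. Nodes with typical types are distinct, so conditioning on distinctness can only raise the probability of typicality. Hence
$$D^{k+1}_{G_s}(\mathcal H_s)\ge1-2^{-\Omega(k/\log k)}.$$

Suppose that $\Gamma[x]\cong\Gamma[x']$, where $x\in V_s^K$ and $x'\in V_{s'}^K$ have typical types and $s,s'\in S$. Reorder $x'$ so that $\Gamma[x]=\Gamma[x']$. Its tuple of types remains regular, so by (d) it equals that of $x$. By Lemma 4, $s$ and $s'$ agree in more than $R/2$ coordinates, and thus $s=s'$. The sets $\mathcal H_s$ are therefore disjoint. ∎

### 3.4 Implications of the construction

On the dataset $(G_s)_{s\in S}$, the size-$k$ graphlet kernel has a constant Gram matrix, even when computed by exhaustive enumeration. At size $k+1$, the linear function $D\mapsto D(\mathcal H_s)$ is at least $1-\delta$ on $G_s$ and at most $\delta$ on every other graph. Both statements persist if only connected graphlets are counted.

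Moreover, let $\hat D$ be any prediction of the size-$(k+1)$ distribution made from the common $k$-spectrum. Some $s$ has $\hat D(\mathcal H_s)\le\delta$, and then
$$\|\hat D-D^{k+1}_{G_s}\|_1\ge2-4\delta .$$
The largest possible error is $2$.

## 4 The unavoidable overlap

We now show that neither exponent in Theorem 2 can be raised beyond $O(k)$.

**Theorem 7** *There are constants $c',C'>0$ such that the following hold for every $k\ge3$.*

1. *If $G$ and $G'$ have size at least $C'k^28^k$ and $D^k_G=D^k_{G'}$, then $\operatorname{ov}(D^{k+1}_G,D^{k+1}_{G'})\ge c'8^{-k}$.*
2. *If graphs $G_s$, $s\in S$, of size greater than $k$ have the same size-$k$ distribution, and $D^{k+1}_{G_s}(\mathcal H_s)\ge\frac12$ for pairwise disjoint sets $\mathcal H_s$, then $|S|\le2^{k+1}$.*

Part 1 is false for $k=2$. When $(a-a')^2=a+a'$, the complete bipartite graph $K_{a,a'}$ has as many edges as its complement. Yet every triple spans an even number of edges in the first graph and an odd number in the second.

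We reduce the general case to a statement about four nodes. Call a finite measure $\mu$ on graphs with node set $\mathbb N$ *exchangeable* if it is invariant under finite permutations of $\mathbb N$. Write $|\mu|$ for its mass and $\mu_j$ for its marginal on $[j]$.

**Lemma 8** *There is a constant $\gamma\in(0,1]$ such that all exchangeable $\mu,\nu$ satisfy*
$$\operatorname{ov}(\mu_4,\nu_4)+\|\mu_3-\nu_3\|_1\ge\gamma(|\mu|+|\nu|).$$

**Proof** By homogeneity we may assume $|\mu|+|\nu|=1$. Such pairs form a weakly compact set on which the left side is continuous, so it suffices to show that it never vanishes.

Suppose that it does. Say that a measure *contains* a finite graph if the corresponding marginal gives that graph positive mass. Then $\mu$ and $\nu$ are both nonzero. They contain the same graphs of size at most three, and no common graph of size four.

By Ramsey's theorem, each contains $K_4$ or its complement $\overline{K_4}$. After exchanging the two measures if necessary, $\mu$ does not contain $\overline{K_4}$ and $\nu$ does not contain $K_4$.

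Let $\mu$ contain $F$, and let $a$ be a node of $F$. Place $F-a$ on an initial segment of $\mathbb N$. For each later node $j$, let $E_j$ be the event that this segment and $j$ induce $F$, with $j$ in the role of $a$. These infinitely many events have the same positive measure and $\mu$ is finite, so some four of them occur together with positive measure. Almost everywhere, two of the four nodes are adjacent. Thus $\mu$ contains $F$ with an *adjacent* twin of $a$ added. In the same way, any graph contained in $\nu$ remains so after adding a *non-adjacent* twin of any node.

Take a graph on two nodes $a,a'$ that both measures contain. Let $F^*$ arise from it by adding an adjacent twin of $a$ and a non-adjacent twin of $a'$.

Adding the twin of $a'$ first gives a three-node graph contained in $\nu$, and hence in $\mu$. Adding the twin of $a$ then shows that $\mu$ contains $F^*$. The opposite order shows that $\nu$ contains $F^*$, a contradiction. ∎

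**Proof of Theorem 7** For part 1, let $Q^j_G$ be the law of $G[x]$ for $j$ independent uniform nodes. If $G$ has size at least $n$, this law is within $j^2/n$ in $L_1$ of the law for distinct nodes. Put $\theta=2^{-(k-3)}$ and $\eta=\theta\sqrt\gamma/2$.

Draw a tuple $x$ of $k-3$ independent uniform nodes. For $\beta\in\{0,1\}^{k-3}$, let $X_\beta$ be the set of nodes whose adjacencies to $x$ are given by $\beta$, and let $p_\beta$ be the fraction of nodes in $X_\beta$. For each graph $B$ on $[k-3]$, define the exchangeable measure
$$\mu^{B,\beta}=\mathbb E_x\big[\mathbf 1\{G[x]=B,\ p_\beta\ge\eta\}\;p_\beta^3\;\Lambda_\beta\big],$$
where $\Lambda_\beta$ is the law of the graph on an infinite sequence of independent uniform nodes of $X_\beta$. Define $\nu^{B,\beta}$ from $G'$ in the same way.

Let $(B,\beta,F)$ denote the graph formed by $B$ followed by $F$, with every node of $F$ attached to $B$ according to $\beta$. The $p_\beta$ are $1/\theta$ numbers with sum $1$, so $\sum_\beta p_\beta^3\ge\theta^2$. The terms with $p_\beta<\eta$ contribute at most $\eta^2$ to this sum. Therefore
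$$\eta\,\mu_4^{B,\beta}(F)\le Q_G^{k+1}(B,\beta,F),$$
$$\sum_{B,\beta,F}\big|\mu_3^{B,\beta}(F)-Q^k_G(B,\beta,F)\big|\le\eta^2,\qquad\sum_{B,\beta}|\mu^{B,\beta}|\ge\theta^2-\eta^2,$$
and likewise for $G'$. Summing Lemma 8 over all $(B,\beta)$ gives
$$\eta^{-1}\operatorname{ov}(Q^{k+1}_G,Q^{k+1}_{G'})+\|Q^k_G-Q^k_{G'}\|_1\ \ge\ 2\gamma(\theta^2-\eta^2)-2\eta^2\ \ge\ \gamma\theta^2 .$$

If both graphs have size at least $n$, the hypothesis gives $\|Q^k_G-Q^k_{G'}\|_1\le2k^2/n$. Returning to distinct nodes, we obtain
$$\operatorname{ov}(D^{k+1}_G,D^{k+1}_{G'})\ge\tfrac12\gamma^{3/2}\theta^3-3(k+1)^2/n .$$
Part 1 follows, since $\theta^3=512\cdot8^{-k}$.

For part 2, use ordered samples. The probability of a graph on $[k+1]$ is at most that of its restriction to $[k]$, which does not depend on $s$. Each graph on $[k]$ has $2^k$ extensions. Hence $\sum_sD^{k+1}_{G_s}(\mathcal H_s)\le2^k$. ∎

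## 5 Bounded degree graphs

The graphs of Section 3 have high degree. Under a degree bound, the $k$-spectrum predicts much larger graphlets.

Klusowski and Wu (2020) use matching subgraph counts to compare samples from disjoint copies of two small graphs. The next theorem places no restriction on the components. Its proof applies a standard induction for polymer models (Dobrushin, 1996) in an algebra of graphs, and then truncates a logarithm in the manner of Barvinok (2016) and Patel and Regts (2017).

**Theorem 9** *Let $G$ and $G'$ have size $n$, maximum degree at most $d$, where $d\ge2$, and equal $k$-spectra. For $K\le n/(30d)$,*
$$\|D^K_G-D^K_{G'}\|_1\le\exp\Big(\frac{2n}{d}\Big(\frac{30dK}{n}\Big)^{k+1}\Big)-1 .$$

**Proof** Consider absolutely summable real combinations of isomorphism classes of finite graphs, with disjoint union as the product and with the $L_1$ norm. They form a commutative Banach algebra, graded by size, whose unit is the graph with no nodes. Put $z=1/(2e^2d)$. For a subset $U$ of the node set $V$ of $G$, let
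$$Z_U=\sum_{T\subseteq U}z^{|T|}\,G[T].$$

We claim that each $Z_U$ is invertible and that $\|Z_U/Z_{U-v}-1\|\le1/(d+2)$ for $v\in U$. We use induction on $|U|$. Splitting off the component of $v$ gives
$$\frac{Z_U}{Z_{U-v}}-1=\sum_Cz^{|C|}\,G[C]\,\frac{Z_{U\setminus N[C]}}{Z_{U-v}},$$
where $C$ ranges over the connected subsets of $U$ that contain $v$, and $N[C]$ is the closed neighborhood of $C$.

The last quotient is a product of at most $(d+1)|C|$ factors $Z_{U'-v'}/Z_{U'}$ with $|U'|<|U|$. By induction each factor has norm at most $1+1/(d+1)$, so the quotient has norm at most $e^{|C|}$. A node lies in at most $(ed)^{j-1}$ connected sets of size $j$ (Borgs et al., 2013). The sum therefore has norm at most
$$\sum_{j\ge1}(ed)^{j-1}(ez)^j=\frac1{ed}\le\frac1{d+2}.$$
This proves the bound, and invertibility of $Z_U$ follows.

Adding the nodes one at a time and taking logarithms, we get $Z_V=\exp L$, where $L$ has no constant term and $\|L\|\le n/d$. In the same way $Z'_V=\exp L'$ for $G'$. The terms of $L$ of size at most $k$ depend only on $f^1_G,\dots,f^k_G$. Hence $L-L'$ is supported on sizes greater than $k$.

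Let $E_j$ be the size-$j$ part of $E=\exp(L-L')-1$, and put $\xi=30dK/n\le1$. Multiplying each size-$j$ term by $\xi^j$ is a continuous homomorphism of the algebra. It takes $L-L'$ to an element of norm at most $2n\xi^{k+1}/d$, so
$$\sum_j\|E_j\|\,\xi^j\le\exp(2n\xi^{k+1}/d)-1 .$$

Finally, compare the size-$K$ parts in $Z_V-Z'_V=EZ'_V$. This gives
$$\|D^K_G-D^K_{G'}\|_1\le\sum_{j\le K}\|E_j\|\,z^{-j}\frac{\binom n{K-j}}{\binom nK}\le\sum_j\|E_j\|\,\xi^j,$$
because $\binom n{K-j}/\binom nK\le(2K/n)^j$ and $4e^2<30$. ∎

For fixed $k$ and $d$, the bound tends to zero whenever $K=o(n^{k/(k+1)})$. If $k\ge2\log n$, it is $O(1/n)$ for all $K\le n/(60d)$.

The exponent $k/(k+1)$ is sharp for every $k\ge2$, by the cycle example of Klusowski and Wu (2020). Let $G$ be a disjoint union of $(k+1)$-cycles and $G'$ a disjoint union of $(2k+2)$-cycles, both of size $n$. They have the same counts of connected graphlets of every size up to $k$, and these counts determine the $k$-spectrum (Kocay, 1982). If $K/n^{k/(k+1)}\to\infty$, then by Chebyshev's inequality a $K$-node sample from $G$ contains a $(k+1)$-cycle with probability tending to one. A sample from $G'$ never does.

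## 6 Conclusions

We have shown that, for large $k$, the exact $k$-spectrum of a large graph can miss information that a single graphlet on $k+1$ nodes reveals with overwhelming probability. As the graphs grow, the least possible overlap at size $k+1$ lies between $2^{-O(k)}$ and $2^{-\Omega(k/\log k)}$. A degree bound rules out this behavior in large graphs.

Three questions remain open. The first is whether the factor $\log k$ can be removed. The second is the least overlap for the practical sizes $k\in\{3,4,5\}$, which our asymptotic construction does not reach. The third is whether the cosine-normalized kernel at size $k+1$ can also be made to vanish asymptotically. Our separation is in $L_1$ and does not imply this.
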